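\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage{tikz}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\var}{var}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}^{1}}
\newcommand{\cC}{\mathcal{C}_{\kappa}(w)}

\begin{document}

\title{A sharp exponent for efficient adjustment sets\\ under nearly additive costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the existence of optimal minimum cost adjustment sets, proved by Smucler and Rotnitzky for additive costs, extends to other costs. We assume a non-parametric causal graphical model with $n$ observable covariates and an observable adjustment set. We also assume that the marginal cost of each covariate always lies between $1-\kappa$ times its list price and its full list price, where $0\le\kappa<1$. We show that an adjustment set that is at least as efficient, under every law, as all the minimum cost adjustment sets may have to cost $n^{\kappa(1-o(1))}$ times the minimum. This happens in graphs without hidden variables, both for submodular and for supermodular costs. The exponent is best possible, because a factor $n^{\kappa}/(1-\kappa)$ always suffices. Hence the worst case factor stays bounded as $n$ grows if and only if $\kappa=O(1/\log n)$. We also give a polynomial time algorithm that attains the upper bound up to a factor depending only on $\kappa$.
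\end{abstract}

\section{Introduction}

This paper concerns the limits of graphical rules for deciding which covariates to measure in an observational study. A set of covariates is an adjustment set if standardizing over it identifies the interventional mean, that is, the mean outcome under a given, possibly individualized, treatment rule. Adjustment sets differ in what they cost and in the variance of the estimators they yield. \citet{SR} showed that, when the cost of a set is the sum of positive costs of its members, one of the cheapest adjustment sets is at least as efficient as all the other cheapest ones, whatever the law of the data. We determine how much of this conclusion survives when costs are only nearly additive.

Graphical rules for efficient adjustment were developed by \citet{HPM} for linear models and by \citet{RS} for non-parametric ones. \citet{SSR} allowed hidden variables and individualized rules, and found optimal sets among the minimal adjustment sets and among those of minimum cardinality. With hidden variables a globally optimal set need not exist. \citet{Runge} and \citet{Kim} characterized when it does, for an information criterion and for the non-parametric variance respectively. Smallest and cheapest separating sets were computed by network flows in \citet{Acid} and \citet{vdZ}, and \citet{SR} showed that the minimum cut nearest to the outcome is the most efficient one. \citet{Mareis} use measurement costs to optimize the sampling design for a given identification formula. To our knowledge, the efficiency of minimum cost adjustment sets has been studied only for known additive costs.

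Actual costs are seldom of this kind. Several assays can share one blood draw, laboratories offer volume discounts, and prices may be known only roughly when a study is planned. We describe all these situations by one number $\kappa\in[0,1)$, the largest fraction by which the marginal cost of a covariate can fall below its list price. If only cost matters, a small $\kappa$ is harmless: the set with the least list price costs at most $1/(1-\kappa)$ times the minimum. See \citet{IJB} and \citet{JB} for this and finer results on cuts with submodular costs. One might expect that a similarly small surcharge buys a set as efficient as all the minimum cost sets. We show that it does not. With $n$ observable covariates, the factor needed in the worst case lies between
\[
n^{\kappa\{1-O(1/\log\log n)\}}\qquad\text{and}\qquad n^{\kappa}/(1-\kappa).
\]
At $\kappa=0$ this is the existence theorem of \citet{SR}. For any fixed $\kappa>0$ the factor grows as a power of $n$, even in graphs without hidden variables and even for plain volume discounts. The upper bound rests on an inequality for families of separators whose constant we determine exactly. The lower bound comes from iterating the graph that attains this constant.

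Section \ref{sec:back} fixes notation and states the known results that we use. Section \ref{sec:costs} introduces nearly additive costs and characterizes their minimum cost adjustment sets. Section \ref{sec:main} gives the main results, namely the two bounds and a polynomial time algorithm. It ends with examples, which show in particular that the exponent does not improve when all list prices are equal. Proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Undirected graphs}

Consider a finite undirected graph with two non-adjacent vertices $A$ and $Y$. For a set of vertices $K$, let $\nb(K)$ be the set of vertices outside $K$ with a neighbour in $K$. A separator is a set $Z$ of vertices other than $A$ and $Y$ that meets every path between them. We write $C_A(Z)$ and $C_Y(Z)$ for the connected components of $A$ and $Y$ once $Z$ is deleted. A separator is minimal if none of its proper subsets is a separator. Equivalently, each of its vertices has a neighbour in $C_A(Z)$ and a neighbour in $C_Y(Z)$. For separators $Z_1$ and $Z_2$ we write
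\[
Z_1\unlhd Z_2\iff Z_2\cap C_Y(Z_1)=\emptyset\ \text{ and }\ Z_1\cap C_A(Z_2)=\emptyset .
\]
Weights on vertices or arcs are extended to sets by summation, and $x_+=\max(x,0)$.

\subsection{Causal graphical models and adjustment sets}

We work in the setting of \citet{SR}. The law $P$ of the variables belongs to the Bayesian network $\mathcal M(\cG)$ of a directed acyclic graph $\cG$. The treatment $A$ takes finitely many values and is an ancestor of the outcome $Y$. A treatment rule is a conditional law $\pi(A\mid L)$, where $L$ is a fixed set of non-descendants of $A$. The set $N$ of observable variables contains $A$, $Y$ and $L$. We call the members of $N\setminus\{A,Y\}$ observable covariates, and let $n\ge1$ be their number.

An adjustment set is a set $Z$ with $L\subset Z\subset N\setminus\{A,Y\}$ such that, for all $\pi$ and $P$, the g-formula adjusting for $Z$ gives the law of $Y$ under $\pi$. We assume that one exists. It is minimal if none of its proper subsets is an adjustment set.

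The undirected graph $\cH$ of \citet{SSR} is built as follows. Restrict $\cG$ to the ancestors of $\{A,Y\}\cup L$, delete the first edge of each directed path from $A$ to $Y$, and moralize. Then eliminate the vertices other than $A$ and $Y$ that are hidden or descend from $A$, joining two remaining vertices whenever a path through eliminated vertices connects them. Finally join each member of $L$ to $A$ and to $Y$. From now on, separators are taken in $\cH$.

\subsection{Efficiency comparison of adjustment sets}

Non-parametric estimators of the interventional mean that adjust for $Z$ have asymptotic variance
\begin{equation}\label{eq:var}
\sigma^2_{\pi,Z}(P)=\var_P\Big[\frac{\pi(A\mid L)}{f(A\mid Z)}\{Y-E_P(Y\mid A,Z)\}+\sum_a\pi(a\mid L)E_P(Y\mid A=a,Z)\Big],
\end{equation}
where $f(A\mid Z)$ is the conditional law of $A$ given $Z$. We write $Z_1\preceq_L Z_2$ if $\sigma^2_{\pi,Z_1}(P)\le\sigma^2_{\pi,Z_2}(P)$ for all $\pi$ and all $P\in\mathcal M(\cG)$. We use three known facts.
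\begin{enumerate}
\item[(F1)] The minimal adjustment sets are exactly the minimal separators \citep[Proposition 2]{SSR}.
\item[(F2)] If $Z_1$ and $Z_2$ are minimal separators and $Z_1\unlhd Z_2$, then $Z_1\preceq_L Z_2$ \citep[Propositions 3 and 5]{SSR}.
\item[(F3)] Let $y$ be positive weights on the observable covariates. The least weight of a separator is the value of a maximum flow in a network, built from $\cH$, whose finite capacities are the weights $y(W)$. A separator $O(y)$ of least weight, with $O(y)\unlhd Z$ for every separator $Z$ of least weight, can be computed in polynomial time \citep[Propositions 1--3]{SR}.
\end{enumerate}
Fact (F3) is needed only for the algorithm.

\section{Nearly additive costs and their minimum cost adjustment sets}\label{sec:costs}

Let each observable covariate $W$ have a list price $w(W)>0$, and let $\kappa\in[0,1)$.

\begin{definition}
The class $\cC$ consists of the functions $c$ on sets of observable covariates such that $c(\emptyset)=0$ and
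\[
(1-\kappa)\,w(W)\le c(Z\cup\{W\})-c(Z)\le w(W)\qquad\text{for all $Z$ and all }W\notin Z.
\]
We write $c^*$ for the least value of $c$ over adjustment sets, and call the adjustment sets that attain it minimum cost adjustment sets.
\end{definition}

Every $c\in\cC$ is strictly increasing and satisfies $(1-\kappa)w(Z)\le c(Z)\le w(Z)$. The class contains the additive costs whose prices lie between $(1-\kappa)w$ and $w$. A cost is submodular if the marginal cost $c(Z\cup\{W\})-c(Z)$ is non-increasing in $Z$, and supermodular if it is non-decreasing in $Z$. A submodular cost with $c(\{W\})=w(W)$ for all $W$ is in $\cC$ exactly when its curvature, in the sense of \citet{CC}, is at most $\kappa$.

\begin{definition}
A separator $Z$ is $\kappa$-fair if $(1-\kappa)\,w(Z\setminus Z')\le w(Z'\setminus Z)$ for every separator $Z'$.
\end{definition}

This is a vertex version of the fair cuts of \citet{LNPS}, stated through cuts rather than flows. It is also an instance of the certified solutions of \citet{MM}.

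\begin{lemma}\label{lem:fair}
For $c\in\cC$, the minimum cost adjustment sets are exactly the separators that minimize $c$. A set is a minimum cost adjustment set for some $c\in\cC$ if and only if it is a $\kappa$-fair separator. Every $\kappa$-fair separator is minimal.
\end{lemma}

The next definition measures by how much an optimal minimum cost adjustment set fails to exist.

\begin{definition}
The efficiency premium of $c$ in $\cG$ is
\[
\rho(\cG,c)=\min\Big\{\frac{c(O)}{c^*}: O\preceq_L Z\text{ for every minimum cost adjustment set }Z\Big\},
\]
where $O$ ranges over all adjustment sets. If $c^*=0$ we set $\rho(\cG,c)=1$. We let $\rho(n,\kappa)$ be the supremum of $\rho(\cG,c)$ over all models with at most $n$ observable covariates, all list prices $w$ and all $c\in\cC$.
\end{definition}

Proposition \ref{prop:upper} below shows that the minimum is over a non-empty collection. An optimal minimum cost adjustment set exists if and only if $\rho(\cG,c)=1$, so Theorem 1 of \citet{SR} gives $\rho(n,0)=1$.

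\section{The efficiency premium}\label{sec:main}

Both bounds are governed by the constants
\begin{equation}\label{eq:gamma}
\gamma_m=\prod_{k=2}^m\Big(1-\frac{\kappa}{k}\Big)^{-1},\qquad\text{which satisfy}\qquad\Big(\frac{m+1}{2}\Big)^{\kappa}\le\gamma_m\le m^{\kappa}.
\end{equation}
The inequalities follow from $(1+1/k)^\kappa\le1+\kappa/k\le(1-\kappa/k)^{-1}\le(1-1/k)^{-\kappa}$.

\subsection{An upper bound}

\citet{LNPS} showed that a fair cut can be uncrossed with another cut at a small loss. Adding up such losses over $m$ separators gives a bound that is linear in $m$. We obtain a smaller bound by uncrossing in random order and arguing backwards, as is done in computational geometry \citep{Seidel}.

\begin{proposition}\label{prop:upper}
Let $Z_1,\dots,Z_m$ be $\kappa$-fair separators. There is a minimal separator $O$ such that $O\unlhd Z_i$, and hence $O\preceq_L Z_i$, for all $i$, and
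\[
w(O)\le\gamma_m\cdot\frac1m\sum_{i=1}^m w(Z_i).
\]
For every $m\ge2$ and $\kappa\in[0,1)$ there is an instance in which no adjustment set $O$ with $O\preceq_L Z_i$ for all $i$ makes this inequality strict.
\end{proposition}

\subsection{A matching construction}

The lower bound comes from a network whose paths are the trajectories of a random elimination process.

\begin{definition}\label{def:net}
Fix integers $b\ge2$ and $d\ge1$, and let $I=\{1,\dots,b\}^d$ be the set of words of length $d$. If $S\subset I$ has at least two words, its blocks are obtained by grouping them according to their letter in the first position at which they do not all agree. A singleton is its own only block. Let $S_1=I$, and obtain $S_{t+1}$ from $S_t$ by deleting a block chosen uniformly at random, until nothing is left.

The nodes of the network are the sets that this process can visit, and its arcs are the transitions $e=(S,S')$ that it can make. Let $\mu(e)$ be the probability that the trajectory uses $e$. We say that $e$ drops the words in $S\setminus S'$, and we let $E_i$ be the set of arcs that drop $i$.
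\end{definition}

The process fixes one more letter every $b-1$ steps, so it takes $r=d(b-1)+1$ steps in all. The size of $S_t$ is not random, and therefore each arc belongs to a single step. The number $k_t$ of blocks of $S_t$ is not random either: it runs $d$ times through $b,b-1,\dots,2$ and ends with $k_r=1$. Figure \ref{fig:net} shows the case $b=3$, $d=1$.

Given heights $0<h_1\le\dots\le h_r=1$, we give an arc $e$ of step $t$ the weight $w(e)=\mu(e)h_t$. Define
\[
g_r=1,\qquad g_t=\frac{h_t}{k_t}+\Big(1-\frac1{k_t}\Big)g_{t+1}.
\]
Thus $g_t\in[h_t,1]$ is the expected height at which a word of $S_t$ will be dropped. We call the heights admissible if $(1-\kappa)g_{t+1}\le h_t$ for all $t<r$. We use two choices, both defined backwards from $t=r$.
\begin{enumerate}
\item[(H1)] $h_t=(1-\kappa)g_{t+1}$ for all $t<r$.
\item[(H2)] $h_t=(1-\kappa)g_{t+1}$ for $b\le t<r$, and $h_t=(1-\kappa)g_b$ for $t<b$.
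\end{enumerate}

\begin{lemma}\label{lem:arcs}
\leavevmode
\begin{enumerate}
\item Both choices are non-decreasing and admissible. Under (H1), $g_1=\gamma_b^{-d}$. Under (H2), $g_b=\gamma_b^{-(d-1)}$ and $g_1=h_1+\kappa g_b/b$.
\item Suppose that the heights are admissible, and let $F$ be a set of arcs that meets every trajectory. Then, for all $i\in I$,
\[
w(E_i)=g_1,\qquad w(F)\ge h_1,\qquad(1-\kappa)\,w(E_i\setminus F)\le w(F\setminus E_i).
\]
\end{enumerate}
\end{lemma}

We now turn the network into a causal graph.

\begin{definition}\label{def:graph}
The graph $\cG_{b,d}$ has a binary treatment $A$, a vertex $V_S$ for each node $S$, with $V_\emptyset=Y$, and a vertex $X_{e,i}$ for each $i\in I$ and $e\in E_i$. Each arc $e=(S,S')$ becomes a directed path from $V_S$ to $V_{S'}$ through all the vertices $X_{e,i}$, $i\in S\setminus S'$, in any order. The only other edges are $V_I\to A$ and $A\to Y$. All variables are observable and $L=\emptyset$.

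The list prices are $w(X_{e,i})=w(e)$ and $w(V_S)=1$ for $S\ne\emptyset$. We let $Z_i=\{X_{e,i}:e\in E_i\}$, and we write $T_i$ for the variable on the arc $(\{i\},\emptyset)$.
\end{definition}

The sets $Z_i$ are disjoint, and we think of $Z_i$ as the variables measured by laboratory $i$. In our first cost function the heights are (H2), and each laboratory gives a discount $\kappa$ on spending beyond $\tau=h_1/2$:
\[
c_{\mathrm{sub}}(Z)=w(Z)-\kappa\sum_{i\in I}\{w(Z\cap Z_i)-\tau\}_+ .
\]
In the second the heights are (H1). Let $\Gamma_S$ be the group of variables $X_{e,i}$ for which $e$ leaves $S$. They have a common list price $\omega_S$, and only the first variable bought from each group is discounted:
\[
c_{\mathrm{sup}}(Z)=w(Z)-\kappa\sum_{S:\,Z\cap\Gamma_S\ne\emptyset}\omega_S .
\]
Both functions belong to $\cC$. The first is submodular and the second is supermodular.

\begin{proposition}\label{prop:lower}
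The graph $\cG_{b,d}$ has at most $d\,2^b b^d$ covariates. For $c=c_{\mathrm{sub}}$ and for $c=c_{\mathrm{sup}}$, every $Z_i$ is a minimum cost adjustment set, and
\[
c(\{T_i:i\in I\})\ge\gamma_b^{\,d-1}\,c^*.
\]
\end{proposition}

Since $T_i\in Z_i$ is a parent of $Y$, the next lemma shows that an adjustment set that omits $T_i$ can be arbitrarily less efficient than $Z_i$.

\begin{lemma}\label{lem:var}
Suppose that $L=\emptyset$, that $A$ is binary and that an observable covariate $T$ is a parent of $Y$. Let $\pi$ be the rule that sets $A=1$. For each $\delta\in(0,1)$ there is $P\in\mathcal M(\cG)$ with $P(A=1)=\delta$ such that, for every adjustment set $Z$,
\[
\sigma^2_{\pi,Z}(P)=2\ \text{ if }T\in Z,\qquad\sigma^2_{\pi,Z}(P)=1+1/\delta\ \text{ if }T\notin Z.
\]
\end{lemma}

Together these results give our main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that, for all $\kappa\in[0,1)$ and $n\ge n_0$,
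\[
n^{\kappa(1-C/\log\log n)}\le\rho(n,\kappa)\le\frac{n^{\kappa}}{1-\kappa}.
\]
The upper bound holds for every $n$. The lower bound is achieved in graphs without hidden variables and with $L=\emptyset$, both by a submodular cost and by a supermodular cost.
\end{theorem}

The bounds are uniform in $\kappa$. Consequently, for a sequence $\kappa_n\in[0,1)$, the premium $\rho(n,\kappa_n)$ tends to one if and only if $\kappa_n\log n\to0$, and it is bounded if and only if $\kappa_n\log n$ is bounded. We do not know whether the term $C/\log\log n$ can be removed.

The theorem also applies to the total cost of a study, which for a confidence interval of given length is asymptotically proportional to $c(Z)\sigma^2_{\pi,Z}(P)$. Whichever adjustment set $O$ is chosen in $\cG_{b,d}$, there is a law under which this product is at least $\gamma_b^{\,d-1}$ times its value at some $Z_i$. If $O$ contains every $T_i$, this follows from Proposition \ref{prop:lower} and Lemma \ref{lem:var}. Otherwise it follows by taking $\delta$ small.

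The phenomenon is not an artefact of exact ties. Suppose that the heights (H1) are computed with some $\kappa'<\kappa$. Then each $Z_i$ is $\kappa'$-fair, so it is the unique minimum cost adjustment set for the additive prices obtained when laboratory $i$ alone cuts its prices by the fraction $\kappa$. An investigator who does not yet know the prices, and wants to match the efficiency of whichever set turns out to be cheapest, must again measure every $T_i$.

\subsection{A polynomial time algorithm}

The proof of the upper bound starts from a list of minimum cost adjustment sets. For any fixed rational $\kappa\in(0,1)$, finding even one of them is NP-hard, by a standard reduction from vertex cover. Create a back-door path $A\leftarrow U_j\to W_j\to Y$ for each edge $j$ of a given graph, and assign $U_j$ and $W_j$ to laboratories named after the two ends of $j$. Charge $1-\kappa$ for each variable and $\kappa$ for each laboratory used. The laboratories used by a minimum cost adjustment set then form a minimum vertex cover.

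Algorithm \ref{alg} avoids this obstacle, and never evaluates $c$. It starts from the optimal set for the list prices. It lowers the weights on the outcome side of the current set, in a common proportion, until a new separator ties for the minimum, and then moves to the optimal set for the new weights. This successive freezing of weights is borrowed from the construction of lexicographically optimal flows and bases \citep{Megiddo,Fujishige}. The process stops when the proportion reaches a rational number $\eta$, chosen so that
\begin{equation}\label{eq:eta}
\frac{1-\kappa}{1+\kappa}\Big(\frac\kappa n\Big)^{\kappa}\le\eta\le(1-\kappa)\Big(\frac\kappa n\Big)^{\kappa}.
\end{equation}
For a separator $B$ we write $B^\circ=\nb[C_A\{\nb(C_Y(B))\}]$. By Lemma \ref{lem:trim} in the Appendix, this is a minimal separator contained in $B$.

\begin{algorithm}[ht]
\DontPrintSemicolon
construct $\cH$ and choose $\eta$ as in \eqref{eq:eta}\;
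set $y=w$, $D=O(w)$ and $\lambda=w(D)$\;
\Repeat{$s=\eta$}{
set $K=C_Y(D)\setminus\{Y\}$\;
find the least $s\ge\eta$ such that, if $y$ is replaced by $sw$ on $K$, every separator $Z$ has $y(Z)\ge\lambda$\;
replace $y$ by $sw$ on $K$\;
\lIf{$s>\eta$}{set $D=O(y)$}
}
set $B=D\cup\{W\in K:w(W)\le\kappa\lambda/(n\eta)\}$\;
\Return{$O_\kappa=B^\circ$}
\caption{Computation of $O_\kappa$ from the graph, the list prices and $\kappa$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For rational list prices and rational $\kappa\in(0,1)$, Algorithm \ref{alg} runs in polynomial time and returns a minimal adjustment set $O_\kappa$. Simultaneously for all $c\in\cC$, we have $O_\kappa\preceq_L Z$ for every minimum cost adjustment set $Z$, and
\[
c(O_\kappa)\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^{2}\Big(\frac n\kappa\Big)^{\kappa}c^*.
\]
\end{theorem}

By Theorem \ref{thm:main}, no algorithm with the same efficiency guarantee achieves a smaller power of $n$, whatever its running time.

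\subsection{Examples}

An optimal minimum cost adjustment set can already fail to exist with four covariates. Take the graph with $A\to Y$ and $A\leftarrow U_j\to W_j\to Y$ for $j=1,2$, which \citet{SR} use to discuss budgets. Let all list prices be one. One laboratory measures $\{U_1,W_2\}$, another measures $\{U_2,W_1\}$, and each charges $1-\kappa$ for a second variable. For $\kappa>0$ these two pairs are the only minimum cost adjustment sets. By Lemma \ref{lem:var}, a set as efficient as both must contain $\{W_1,W_2\}$, and by (F2) this set suffices. The premium is $2/(2-\kappa)=\gamma_2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node (I) at (0,0) {$123$};
\node (a) at (3,1.2) {$12$}; \node (b) at (3,0) {$13$}; \node (c) at (3,-1.2) {$23$};
\node (x) at (6,1.2) {$1$}; \node (y) at (6,0) {$2$}; \node (z) at (6,-1.2) {$3$};
\node (E) at (9,0) {$\emptyset$};
\foreach \p/\q in {I/a,I/b,a/x,b/x,c/y,c/z,y/E,z/E} \draw[->] (\p)--(\q);
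\foreach \p/\q in {I/c,a/y,b/z,x/E} \draw[->,dashed,very thick] (\p)--(\q);
\node at (1.5,1.9) {$3/24$}; \node at (4.5,1.9) {$2/24$}; \node at (7.5,1.9) {$8/24$};
\end{tikzpicture}
\caption{The network for $b=3$ and $d=1$. The number above each step is the weight of each of its arcs under (H1) with $\kappa=1/2$. The dashed arcs form $E_1$.}\label{fig:net}
\end{figure}

In Figure \ref{fig:net} each $E_i$ has weight $15/24$, while the last arcs have total weight one. The ratio is $8/5=\gamma_3$, so Proposition \ref{prop:upper} holds with equality. For $b=2$ the network is a binary tree with its leaves joined to a sink, as in the extremal example for important separators of \citet{Razgon}. For that tree the ratio grows only with exponent $\log_2\gamma_2$, which is less than $\kappa$ when $\kappa>0$. Our construction reaches the exponent $\kappa$ by taking $b$ large, so that many orders of elimination merge into the same node.

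The list prices in $\cG_{b,d}$ are widely spread. Our last example shows that, if hidden variables are allowed, the same exponent appears with equal list prices. This is the setting of minimum cardinality adjustment sets.

\begin{proposition}\label{prop:unit}
Let $0<\varepsilon<\kappa<1$. For infinitely many $n$ there is a graph with hidden variables, $L=\emptyset$ and $n$ observable covariates that has the following property. Suppose that $O\preceq_L Z$ for every $Z$ that is a minimum cost adjustment set for some additive cost with prices in $[1-\kappa,1]$. Then $O$ is at least $n^{\kappa-\varepsilon}$ times as large as a minimum cardinality adjustment set.
\end{proposition}

\section{Appendix}

We collect here the proofs of the results stated above. We begin with Lemma \ref{lem:fair} and two technical lemmas of a standard kind.

\begin{proof}[Proof of Lemma \ref{lem:fair}]
Since $c$ is strictly increasing, its minimizers among adjustment sets are minimal adjustment sets, and its minimizers among separators are minimal separators. The first claim now follows from (F1).

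Let $Z$ minimize $c$ among separators and let $Z'$ be a separator. Adding variables one at a time to $Z\cap Z'$ gives
\[
c(Z\cap Z')+(1-\kappa)w(Z\setminus Z')\le c(Z)\le c(Z')\le c(Z\cap Z')+w(Z'\setminus Z),
\]
so $Z$ is $\kappa$-fair. Conversely, let $Z$ be $\kappa$-fair, and let $c$ be additive with prices $(1-\kappa)w$ on $Z$ and $w$ elsewhere. Then $c(Z')-c(Z)=w(Z'\setminus Z)-(1-\kappa)w(Z\setminus Z')\ge0$ for every separator $Z'$. Hence $Z$ minimizes $c$, and in particular it is minimal.
\end{proof}

\begin{lemma}\label{lem:trim}
Let $B$ be a separator. Then $B^\circ$ is a minimal separator contained in $B$, and $B^\circ\unlhd Z$ for every minimal separator $Z$ disjoint from $C_Y(B)$.
\end{lemma}

\begin{proof}
Let $K=C_Y(B)$. Then $\nb(K)\subset B$ is a separator. Let $K'=C_A\{\nb(K)\}$. Then $B^\circ=\nb(K')\subset\nb(K)$ is a separator, with $C_A(B^\circ)=K'$ and $C_Y(B^\circ)\supset K$. Each of its vertices has neighbours in $K$ and in $K'$, so it is minimal.

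If $Z$ is disjoint from $K$, then $K\subset C_Y(Z)$, so $C_A(Z)$ is disjoint from $\nb(K)$. This gives $B^\circ\cap C_A(Z)=\emptyset$ and $C_A(Z)\subset K'$. Since $Z$ is minimal, each of its vertices has a neighbour in $C_A(Z)\subset C_A(B^\circ)$, and therefore lies outside $C_Y(B^\circ)$.
\end{proof}

Call a pair $(K,D)$ of disjoint vertex sets a side if $Y\in K$, $A\notin K\cup D$ and $\nb(K)\subset D$. In that case $D$ is a separator and $C_Y(D)\subset K$. For every separator $D$, the pair $(C_Y(D),D)$ is a side.

\begin{lemma}\label{lem:swap}
Let $(K,D)$ be a side and let $Z$ be a $\kappa$-fair separator. Put $Q=Z\cap K$ and $R=D\setminus\{Z\cup C_Y(Z)\}$. Then $\big(K\cap C_Y(Z),(D\setminus R)\cup Q\big)$ is a side, and $w(R)\ge(1-\kappa)w(Q)$.
\end{lemma}

\begin{proof}
A vertex of $\nb\{K\cap C_Y(Z)\}$ lies in $K\cup D$ and in $C_Y(Z)\cup Z$. If it is in $D$, then it is in $D\setminus R$. If it is in $K$, then it is not in $C_Y(Z)$, so it is in $Q$. This proves the first claim.

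A vertex of $\nb\{K\cup C_Y(Z)\}$ lies in $D\cup Z$ and outside $K\cup C_Y(Z)$, hence in $Z'=(Z\setminus Q)\cup R$. Since $K\cup C_Y(Z)$ contains $Y$ but not $A$, the set $Z'$ is a separator. As $Z\setminus Z'=Q$ and $Z'\setminus Z=R$, fairness gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For non-empty $J\subset\{1,\dots,m\}$ let
\[
K_J=\bigcap_{i\in J}C_Y(Z_i),\qquad D_J=\Big[\bigcap_{i\in J}\{Z_i\cup C_Y(Z_i)\}\Big]\setminus K_J .
\]
In particular $D_{\{i\}}=Z_i$. Suppose that $\#J=k\ge2$ and $i\in J$. Put $Q_i=Z_i\cap K_{J\setminus\{i\}}$ and $R_i=D_{J\setminus\{i\}}\setminus\{Z_i\cup C_Y(Z_i)\}$. Then $D_J$ is the disjoint union of $D_{J\setminus\{i\}}\setminus R_i$ and $Q_i$. By Lemma \ref{lem:swap} and induction on $k$, the pair $(K_J,D_J)$ is a side, and
\[
w(D_J)-w(D_{J\setminus\{i\}})=w(Q_i)-w(R_i)\le\kappa\,w(Q_i).
\]
For distinct $i,j\in J$ we have $Q_i\subset Z_i$ and $Q_j\subset C_Y(Z_i)$. The sets $Q_i$, $i\in J$, are therefore disjoint subsets of $D_J$, and
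\[
\sum_{i\in J}\{w(D_J)-w(D_{J\setminus\{i\}})\}\le\kappa\,w(D_J).
\]
Let $a_k$ be the average of $w(D_J)$ over the sets $J$ of size $k$. Averaging the last inequality gives $k(a_k-a_{k-1})\le\kappa a_k$, that is, $a_k\le(1-\kappa/k)^{-1}a_{k-1}$. Hence $D=D_{\{1,\dots,m\}}$ satisfies $w(D)\le\gamma_m a_1$. Each $Z_i$ is disjoint from $K_{\{1,\dots,m\}}\supset C_Y(D)$. By Lemma \ref{lem:trim} and (F2), $O=D^\circ$ has the required properties.

For the last claim we use Lemmas \ref{lem:arcs} and \ref{lem:var} and Proposition \ref{prop:lower}, whose proofs do not depend on the present one. Take $\cG_{m,1}$ with the heights (H1). The $m$ sets $Z_i$ minimize $c_{\mathrm{sup}}$, so they are $\kappa$-fair, and $w(Z_i)=1/\gamma_m$. If $O\preceq_L Z_i$ for all $i$, then $O$ contains every $T_i$, and so $w(O)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arcs}]
Whenever $h_t=(1-\kappa)g_{t+1}$, the recursion gives $g_t=(1-\kappa/k_t)g_{t+1}$. Under (H1) it follows that $g_1=\gamma_b^{-d}$ and that $g_t$ is non-decreasing. Hence $h_t$ is non-decreasing too, and admissibility holds with equality.

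The heights (H2) agree with (H1) for $t\ge b-1$ and are constant for $t\le b-1$. They are thus non-decreasing, and $g_b=\gamma_b^{-(d-1)}$. For $t\le b$, the number $g_t$ is a weighted average of $h_1=(1-\kappa)g_b$ and $g_b$. Hence $g_t\le g_b$, which gives admissibility. A word survives the first $b-1$ steps with probability $1/b$, so $g_1=(1-1/b)h_1+g_b/b=h_1+\kappa g_b/b$.

For the second part, let $\xi$ be the height of the step at which $i$ is dropped. Every trajectory uses exactly one arc of $E_i$, so $w(E_i)=E(\xi)=g_1$. Let $U_e$ be the indicator that the trajectory uses $e$. By assumption $\sum_{e\in F}U_e\ge1$. Taking expectations gives $\mu(F)\ge1$, and hence $w(F)\ge h_1$. Multiplying by $(1-\kappa)\xi$ before taking expectations gives
\[
(1-\kappa)\,w(E_i)\le\sum_{e\in F}(1-\kappa)\,\mu(e)\,E(\xi\mid U_e=1).
\]
Consider the term of an arc $e=(S,S')$ of step $t$. There are three cases.
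\begin{itemize}
\item If $e\in E_i$, then $\xi=h_t$ when $U_e=1$, and the term equals $(1-\kappa)w(e)$.
\item If $i\notin S$, then $i$ was dropped before step $t$. Thus $\xi\le h_t$, and the term is at most $w(e)$.
\item If $i\in S'$, then $E(\xi\mid U_e=1)=g_{t+1}$, and by admissibility the term is at most $w(e)$.
\end{itemize}
Therefore $(1-\kappa)w(E_i)\le(1-\kappa)w(F\cap E_i)+w(F\setminus E_i)$, which is the last inequality of the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
A word $i$ belongs to $d(2^{b-1}-1)+1\le d\,2^{b-1}$ nodes, and exactly one arc out of each of them drops $i$. So there are at most $d\,2^{b-1}b^d$ variables $X_{e,i}$, and at most as many non-empty nodes. This gives the bound on the number of covariates.

Next we show that $Z_i$ is a separator. Here $\cH$ is the moral graph of $\cG_{b,d}$ without the edge $A\to Y$. An edge added by moralization joins two parents of some $V_S$, and can be replaced by a detour through $V_S\notin Z_i$. A path from $A$ to $Y$ avoiding $Z_i$ would therefore give a path from $I$ to $\emptyset$ in the network, with directions ignored, that avoids $E_i$. But such a path has an arc between a node that contains $i$ and a node that does not, and this arc is in $E_i$.

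By Lemma \ref{lem:fair}, to see that $Z_i$ has minimum cost it suffices to show that $c(Z)\ge c(Z_i)$ for every separator $Z$. If $Z$ contains some $V_S$, then $c(Z)\ge c(\{V_S\})=1\ge g_1\ge c(Z_i)$. Assume from now on that it does not, and let $F$ be the set of arcs that carry a variable of $Z$. Each trajectory gives a path from $A$ to $Y$ in $\cH$, so $F$ meets every trajectory.

\emph{The submodular cost.} We have $w(Z_i)=g_1\ge h_1>\tau$. Using Lemma \ref{lem:arcs}, $h_1=(1-\kappa)g_b$ and $b\ge2$,
\[
c(Z_i)=(1-\kappa)g_1+\kappa\tau=h_1\Big(1-\frac\kappa2+\frac\kappa b\Big)\le h_1 .
\]
Call a laboratory $j$ active if $w(Z\cap Z_j)>\tau$. There are three cases.
\begin{itemize}
\item If no laboratory is active, then $c(Z)=w(Z)\ge w(F)\ge h_1$.
\item If at least two are active, then $c(Z)\ge(1-\kappa)w(Z)+2\kappa\tau\ge(1-\kappa)h_1+\kappa h_1=h_1$.
\item If $j$ is the only active laboratory, then by Lemma \ref{lem:arcs}
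\begin{align*}
c(Z)&=w(Z\setminus Z_j)+(1-\kappa)w(Z\cap Z_j)+\kappa\tau\\
&\ge w(F\setminus E_j)+(1-\kappa)w(F\cap E_j)+\kappa\tau\ \ge\ (1-\kappa)g_1+\kappa\tau .
\end{align*}
\end{itemize}
In all cases $c(Z)\ge c(Z_i)$. Hence $c^*=c(Z_i)\le h_1=(1-\kappa)\gamma_b^{-(d-1)}$.

\emph{The supermodular cost.} The set $Z_i$ has at most one variable in each group, so $c(Z_i)=(1-\kappa)g_1$. Let $j(S)$ be the number of arcs of $F$ that leave $S$. If $S$ is a possible value of $S_t$, then $\omega_S=\Pr(S_t=S)\,h_t/k_t$. Therefore
\[
c(Z)\ge\sum_{S\ne\emptyset}\{j(S)-\kappa\}_+\,\omega_S=\phi_1(I),\qquad\text{where}\quad
\phi_t(S)=E\Big[\sum_{u=t}^r\{j(S_u)-\kappa\}_+\frac{h_u}{k_u}\,\Big|\,S_t=S\Big].
\]
We claim that $\phi_t(S)\ge(1-\kappa)g_t$ whenever $F$ meets every directed path from $S$ to $\emptyset$. For $t=r$ this holds because $j(S)=1$. For $t<r$, the $k_t-j(S)$ arcs out of $S$ that are not in $F$ lead to nodes with the same property. By backward induction and (H1),
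\[
\phi_t(S)\ge\frac{j(S)-\kappa}{k_t}\,h_t+\Big\{1-\frac{j(S)}{k_t}\Big\}(1-\kappa)g_{t+1}=\Big(1-\frac\kappa{k_t}\Big)(1-\kappa)g_{t+1}=(1-\kappa)g_t .
\]
This proves the claim. Hence $c(Z)\ge(1-\kappa)g_1$, and $c^*=c(Z_i)=(1-\kappa)\gamma_b^{-d}$.

Finally, every trajectory uses exactly one arc of step $r$, so $\sum_i w(T_i)=1$. For both costs we get $c(\{T_i:i\in I\})\ge1-\kappa\ge\gamma_b^{\,d-1}c^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let the variables other than $Y$ be independent, with $A$ Bernoulli with mean $\delta$ and the rest standard normal. Let $Y=T+\delta^{1/2}\epsilon$, where $\epsilon$ is a further independent standard normal variable. This law is in $\mathcal M(\cG)$ because $T$ is a parent of $Y$. Formula \eqref{eq:var} becomes
\[
\sigma^2_{\pi,Z}(P)=\delta^{-1}E_P\{\var_P(Y\mid Z)\}+\var_P\{E_P(Y\mid Z)\}.
\]
This equals $\delta/\delta+1$ if $T\in Z$, and $(1+\delta)/\delta$ otherwise.
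\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound we may assume that $c^*>0$. For each covariate that lies in some minimum cost adjustment set, choose one such set containing it. This gives $m\le n$ sets, which are $\kappa$-fair by Lemma \ref{lem:fair}, and each has list price at most $c^*/(1-\kappa)$. Let $O$ be the minimal separator given by Proposition \ref{prop:upper}. By \eqref{eq:gamma},
\[
c(O)\le w(O)\le n^\kappa c^*/(1-\kappa).
\]
The set $C_Y(O)$ is disjoint from the chosen sets, and their union contains every minimum cost adjustment set $Z$. Since $O^\circ=O$, Lemma \ref{lem:trim} and (F2) give $O\preceq_L Z$ for all such $Z$.

For the lower bound, let $\ell=\log_2n$ and $b=\lceil\sqrt\ell\,\rceil$, and let $d$ be the largest integer with $d\,2^bb^d\le n$. For large $n$ we have $b\ge2$ and $1\le d\le\ell$. From $(d+1)2^bb^{d+1}>n$ we get $(d-1)\log_2b\ge\ell-O(\sqrt\ell)$.

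Consider $\cG_{b,d}$ with either cost. By Proposition \ref{prop:lower} it has at most $n$ covariates, and the sets $Z_i$ have minimum cost. By Lemma \ref{lem:var}, an adjustment set $O$ with $O\preceq_L Z_i$ for all $i$ contains every $T_i$. Proposition \ref{prop:lower} and \eqref{eq:gamma} now give $\rho(\cG_{b,d},c)\ge\gamma_b^{\,d-1}\ge(b/2)^{\kappa(d-1)}$. Thus
\[
\log_2\rho(\cG_{b,d},c)\ge\kappa\,\{\ell-O(\sqrt\ell)\}\Big(1-\frac1{\log_2b}\Big)\ge\kappa\ell\Big(1-\frac{C}{\log\log n}\Big),
\]
with constants that do not depend on $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Number the passes through the loop $j=0,1,\dots$. Let $y_j$ and $D_j$ be the values of $y$ and $D$ at the start of pass $j$, let $K_j=C_Y(D_j)\setminus\{Y\}$, and let $s_{j+1}$ be the value of $s$ found in that pass. Put $s_0=1$.

\emph{Termination.} We show by induction that, at the start of pass $j$, the least $y_j$-weight of a separator is $\lambda$, that $D_j=O(y_j)$, and that $y_j=s_jw$ on $K_j$ with $s_j>\eta$. This is clear for $j=0$. Suppose that it holds for $j$. By (F3), every separator that meets $K_j$ has $y_j$-weight greater than $\lambda$, so $s_{j+1}<s_j$. After the update the least weight is still $\lambda$, and $D_j$ attains it. If $s_{j+1}>\eta$, then some separator that meets $K_j$ also attains it. By (F3), this separator and $D_j$ are both disjoint from $K_{j+1}$. Hence $K_{j+1}$ is a proper subset of $K_j$, and the induction continues. The loop therefore ends with a pass $J\le n$, in which $s_{J+1}=\eta$.

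\emph{Running time.} A suitable $\eta$ is found by evaluating the right side of \eqref{eq:eta} to polynomially many digits. By (F3), $s_{j+1}$ is the value of a linear program: minimize $s\ge\eta$ subject to the existence of a flow of value $\lambda$, under capacities that are affine in $s$. To bound the size of the numbers, scale $w$ to be integer valued, with sum $\Omega$. If $s_{j+1}>\eta$, then $y_j(Z\setminus K_j)+s_{j+1}w(Z\cap K_j)=\lambda$ for some separator $Z$ that meets $K_j$. So each pass before the last multiplies a common denominator of the weights by an integer that is at most $\Omega$. All numbers thus have polynomially many digits.

\emph{The cost bound.} Let $y$ denote the final weights. Every separator has $y$-weight at least $\lambda$. Moreover $y(D_j)=\lambda$ for all $j$, because from pass $j$ onwards the weights change only within $K_j$. Since $y\ge\eta w$, we have $w(D_J)\le\lambda/\eta$, and so $w(B)\le(1+\kappa)\lambda/\eta$. For $c\in\cC$ we have $c(O_\kappa)\le w(B)$ and $c^*\ge(1-\kappa)\lambda$. The stated bound follows from the first inequality in \eqref{eq:eta}.

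\emph{Efficiency.} Let $Z$ be a $\kappa$-fair separator, and consider the continuous, piecewise linear function
\[
G(s)=\sum_{W\in Z}\{s\,w(W)-y(W)\}_+,\qquad\eta\le s\le1 .
\]
Let $s_{j+1}<s<s_j$. Then $y<sw$ on $K_j$ and $y>sw$ outside $K_j$. Apply Lemma \ref{lem:swap} to $Z$ and the side $(C_Y(D_j),D_j)$, so that $Q=Z\cap K_j$. Since $(D_j\setminus R)\cup Q$ is a separator and $D_j$ has least $y$-weight, $y(Q)\ge y(R)$. Since $R\subset D_j$ is disjoint from $K_j$,
\[
y(Q)\ge y(R)\ge s\,w(R)\ge s(1-\kappa)\,w(Q).
\]
It follows that
\[
G(s)=s\,w(Q)-y(Q)\le\kappa s\,w(Q)=\kappa s\,G'(s).
\]
Hence $s^{-1/\kappa}G(s)$ is non-decreasing on $[\eta,1]$. Letting $s$ increase to one in the same inequality gives $G(1)\le\kappa w(Z)$. Therefore $G(s)\le\kappa s^{1/\kappa}w(Z)$ on $[\eta,1]$.

Take $s=\eta/(1-\kappa)$. By \eqref{eq:eta}, $s^{1/\kappa}\le\kappa/n$, and in particular $s\le1$. As $y=\eta w$ on $K_J$, we have $G(s)\ge(s-\eta)w(Z\cap K_J)=\kappa s\,w(Z\cap K_J)$. Fairness, applied with $Z'=D_0$, gives $(1-\kappa)w(Z)\le\lambda$. Combining these inequalities,
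\[
w(Z\cap K_J)\le\frac{s^{1/\kappa}}{s}\,w(Z)\le\frac{\kappa\lambda}{ns(1-\kappa)}=\frac{\kappa\lambda}{n\eta}.
\]
Thus $Z\cap K_J\subset B$. Since $C_Y(B)\subset C_Y(D_J)$, the set $Z$ is disjoint from $C_Y(B)$. Lemma \ref{lem:trim}, (F1) and (F2) show that $O_\kappa$ is a minimal adjustment set with $O_\kappa\preceq_L Z$. By Lemma \ref{lem:fair}, this covers every minimum cost adjustment set of every $c\in\cC$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unit}]
Choose $\kappa'\in(0,\kappa)$ and $b$ such that $\kappa'(1-1/\log_2b)>\kappa-\varepsilon$, and define $\zeta>0$ by $(1-\kappa)(1+\zeta)=1-\kappa'$. Take the network of Definition \ref{def:net}, and compute the heights (H1) and the constant $\gamma_b$ with $\kappa'$ in place of $\kappa$.

An arc used while the $\ell$th letter is being fixed has $\mu(e)\ge b^{-(\ell-1)}/b!$. Its height is at least $(1-\kappa')\gamma_b^{-(d-\ell+1)}\ge(1-\kappa')b^{-(d-\ell+1)}$. An arc of the last step has weight $b^{-d}$. So $w(e)\ge(1-\kappa')b^{-d}/b!$ for all arcs. Let $M=b!\,b^d/\{\zeta(1-\kappa')\}$ and $\nu(e)=\lceil Mw(e)\rceil$. Then $Mw(e)\ge1/\zeta$, and hence
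\[
Mw(e)\le\nu(e)\le(1+\zeta)Mw(e).
\]
Modify Definition \ref{def:graph} as follows. The variables $V_S$, $S\ne\emptyset$, are hidden. Each arc $e=(S,S')$ becomes $\nu(e)$ parallel paths $V_S\to X\to V_{S'}$, each with its own observable covariate $X$ of list price one. Then $M\le n\le(1+\zeta)Mr$, so $n\to\infty$ and $n=O(d\,b^d)$ as $d\to\infty$.

Let $Z_i$ now consist of all the covariates on the arcs of $E_i$. Every edge of $\cH$ is an edge of the causal graph other than $A\to Y$, or can be replaced by a detour through some $V_S$. So $Z_i$ is a separator, by the argument in the proof of Proposition \ref{prop:lower}. Given a separator $Z$, let $F$ be the set of arcs all of whose covariates are in $Z$. Then $F$ meets every trajectory, and Lemma \ref{lem:arcs} gives
\[
(1-\kappa)\,\#(Z_i\setminus Z)\le(1-\kappa)\,\nu(E_i\setminus F)\le(1-\kappa')Mw(E_i\setminus F)\le Mw(F\setminus E_i)\le\#(Z\setminus Z_i).
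\]
Thus $Z_i$ is $\kappa$-fair for unit list prices. By the proof of Lemma \ref{lem:fair}, it is a minimum cost adjustment set for an additive cost with prices in $\{1-\kappa,1\}$.

By Lemma \ref{lem:var}, the set $O$ must contain all the covariates on the arcs of the last step, and there are at least $M$ of them. On the other hand, $\#Z_i\le(1+\zeta)M\gamma_b^{-d}$. The ratio of $\#O$ to the minimum cardinality is therefore at least $(b/2)^{\kappa'd}/(1+\zeta)$. By the choice of $\kappa'$ and $b$, this exceeds $n^{\kappa-\varepsilon}$ for all large $d$.
\end{proof}

\end{document}
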